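\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Communication-Optimal Adaptive Federated Methods with Linear Speedup for Distributed Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated composition optimization, each of $M$ clients applies a nonlinear function to its own expectation. Huang (2022) finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-2})$ rounds, using in total $\tilde O(M\epsilon^{-2})$ client contacts and $\tilde O(M\epsilon^{-3})$ samples and stochastic gradients. We improve both totals with one algorithm, under the same conditions on the functions and with no bound on heterogeneity. In $\tilde O(\epsilon^{-2})$ rounds it makes $\tilde O(\min\{\sqrt M\epsilon^{-2},\epsilon^{-3}\})$ contacts and uses $\tilde O(\epsilon^{-3})$ samples and stochastic gradients. These bounds depend on neither the model dimension nor the inner dimension. We prove that the numbers of contacts and rounds are optimal up to logarithms, even against algorithms with arbitrarily long messages and any finite local oracle budget. The algorithm reuses stored samples, on which it computes $\tilde O(\epsilon^{-7/2})$ inner function values. A simpler variant without reuse has the same communication and gradient costs.
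\end{abstract}

\section{Introduction}
Many learning objectives are nonlinear functions of an expectation. When the data are spread over $M$ clients, they take the form
\begin{align}\label{eq:prob}
\min_{x\in\R^d}F(x):=\frac1M\sum_{m=1}^M f^m\big(g^m(x)\big),\qquad g^m(x)=\E_{\zeta}[g^m(x;\zeta)],\quad f^m(y)=\E_{\xi}[f^m(y;\xi)].
\end{align}
Here $g^m:\R^d\to\R^p$, $f^m:\R^p\to\R$, and only client $m$ can draw the independent variables $\zeta\sim\mathcal S^m$ and $\xi\sim\mathcal D^m$. We seek an $\epsilon$-stationary point, meaning $\E\|\nabla F(x)\|\le\epsilon$. Two standard examples follow \cite{comfed}.

\textbf{1). Meta Learning.} The inner map is an adaptation step on the task of client $m$, and the outer function is the loss after adaptation.

\textbf{2). Robust Federated Learning.} The inner map is the risk of client $m$, and the outer function gives more weight to large risks.

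\begin{table}[t]
\centering
\caption{Costs of finding an $\epsilon$-stationary point, \textbf{summed over all clients}, for $M\le\epsilon^{-2}$ and up to logarithms. Section~\ref{sec:cost} defines the columns. RT-MLMC and MSVR are centralized methods.}
\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Samples}&\textbf{Gradients}&\textbf{Values}&\textbf{Rounds}&\textbf{Contacts}\\\hline
RT-MLMC&\cite{hu21}&$\epsilon^{-4}$&$\epsilon^{-4}$&$\epsilon^{-4}$&--&--\\
MSVR&\cite{msvr,msvr26}&$M\epsilon^{-3}$&$M\epsilon^{-3}$&$M\epsilon^{-3}$&--&--\\
Acc-FCSG-M&\cite{wu}&$\epsilon^{-5}$&$\epsilon^{-5}$&$\epsilon^{-5}$&$\epsilon^{-2}$&$M\epsilon^{-2}$\\
AdaMFCGD&\cite{huang}&$M\epsilon^{-3}$&$M\epsilon^{-3}$&$M\epsilon^{-3}$&$\epsilon^{-2}$&$M\epsilon^{-2}$\\\hline
ReFCGD&Theorem~\ref{th:main}&$\epsilon^{-3}$&$\epsilon^{-3}$&$\epsilon^{-7/2}$&$\epsilon^{-2}$&$\sqrt M\epsilon^{-2}$\\
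StFCGD&Theorem~\ref{th:stream}&$M\epsilon^{-3}$&$\epsilon^{-3}$&$M\epsilon^{-3}$&$\epsilon^{-2}$&$\sqrt M\epsilon^{-2}$\\\hline
Lower bound&Theorem~\ref{th:lower}&--&\multicolumn{2}{c|}{$\epsilon^{-3}$ together}&$\epsilon^{-2}$&$\sqrt M\epsilon^{-2}$\\\hline
\end{tabular}}
\end{table}

The main theorem of Huang \cite{huang} solves \eqref{eq:prob} with $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ communications \emph{for each client}. Neither cost falls as clients are added. The difficulty is that an estimate of $g^m(x)$ passes through the nonlinear map $\nabla f^m$. Its error becomes a bias, which averaging over clients does not remove. The usual remedy is to have every client track $g^m$ to accuracy $\epsilon$, and this alone takes $M\epsilon^{-3}$ samples. We therefore ask:
\begin{tcolorbox}
\textbf{Can both the sample cost and the communication cost of a client decrease with $M$ as fast as they do for problems without composition?}
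\end{tcolorbox}
We show that they can (see Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item[(1)] We design ReFCGD, a federated compositional gradient method that reuses data. Clients track their inner functions only coarsely, and small pools of stored data correct the bias. To prevent overfitting, the server adds noise to the corrections inside subspaces found by random sketches.
\item[(2)] We prove that a client's expected number of samples and gradients is $\tilde O(\epsilon^{-3}/M)$, and its expected number of communications is $\tilde O(\epsilon^{-2}/\sqrt M)$. This improves \cite{huang} by factors of $M$ and $\sqrt M$. We allow general adaptive matrices, and need no bound on heterogeneity, higher derivatives, $d$ or $p$.
\item[(3)] We prove matching lower bounds for contacts and rounds. This determines the communication complexity of \eqref{eq:prob} in both senses, up to logarithms.
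\end{itemize}
One cost does not reach the single-level rate. ReFCGD computes $\tilde O(\epsilon^{-7/2})$ inner function values, which improves on \cite{huang} only when $M\gg\epsilon^{-1/2}$. For smaller $M$, our streaming variant StFCGD is no worse than \cite{huang} in any column of Table~\ref{tab}.

\section{Related Works}
\subsection{Composition Optimization}
On one machine, \eqref{eq:prob} is called finite-sum coupled compositional optimization. The MSVR method needs $O(M\epsilon^{-3})$ samples \cite{msvr}. Its 2026 extension removes the factor $M$ when the maps $\nabla f^m$ are linear \cite{msvr26}. Multilevel Monte Carlo \cite{giles} gives $\tilde O(\epsilon^{-4})$ for every $M$ \cite{hu21}. Extrapolation gives $O(\epsilon^{-7/2})$, with further gains for some $M$, if $\nabla f^m$ has four bounded derivatives \cite{he}. We take the telescoping over accuracy levels from \cite{giles,hu21}.

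\subsection{Federated Optimization}
Federated compositional methods include \cite{comfed,gao,huang}. For a more general conditional problem, Wu et al.\ \cite{wu} obtain linear speedup at a total cost of $O(\epsilon^{-5})$. Without composition, $\tilde O(\epsilon^{-3})$ total samples and $\tilde O(\epsilon^{-2})$ rounds suffice \cite{stem,patel}, and Patel et al.\ \cite{patel} prove round lower bounds for zero-respecting algorithms.

The rate $\sqrt M\epsilon^{-2}$ is that of SPIDER on finite sums \cite{spider}. Peng, Tang and Jia \cite{peng} recently proved it optimal for oracle calls under individual smoothness, by spreading each link of a hard chain weakly over all components. Our lower bound uses their idea, with chains in the style of \cite{carmon,arjevani}. It counts contacts instead of oracle calls and keeps all gradients bounded.

\subsection{Adaptive Methods and Adaptive Data Analysis}
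We use the general adaptive matrices of \cite{superadam,huang}. Our gradient estimator follows the binary-tree variance reduction of \cite{asi,arora}.

That noise makes adaptive data reuse safe is due to \cite{dwork,bassily}. See \cite{feldman} for variance-sensitive bounds, \cite{fish,blanc} for subsampling, and \cite{mironov} for composition of R\'enyi divergences. Confining the noise to an estimated gradient subspace appears in private learning \cite{zhou}, and finding such a subspace by sketching is standard \cite{halko}. We assume no low rank and no spectral gap. Instead, we split the space into bands and give each band its own data and noise level.

\section{Preliminaries}
\subsection{Notations}
As in \cite{huang}, $\|\cdot\|$ is the Euclidean norm on vectors and the \emph{Frobenius} norm on matrices. The operator norm is $\|\cdot\|_\op$, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin. The letters $C,c$ denote positive universal constants. A number is \emph{dyadic} if it lies in $\{1,2,4,\dots\}$.

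We run $S$ epochs of $\tau=2^{\ell-1}$ steps, where $\ell\ge2$, and set
\[
T=S\tau,\qquad \eta=1/\tau,\qquad \theta=6\ell^2\eta,\qquad \bar M=\min\{M,\tau^2\}.
\]
Let $q$ be the smallest dyadic number with $q^2\ge\bar M$. For $0\le t<T$, let $\nu=\nu(t)$ be the largest dyadic number at most $\tau$ that divides $t$, and let $\bar\nu=\min\{\nu,q\}$.

We call $t$ a \emph{root} if $\nu=\tau$. Otherwise its parent is $t^-=t-\nu$, and $\nu(t^-)\ge2\nu$. The \emph{chain} $t,t^-,(t^-)^-,\dots$ ends at a root and has at most $\ell$ elements. All steps will have length at most $\eta$, so $\|x_t-x_{t^-}\|\le\nu\eta$.

\subsection{Costs in Federated Composition Optimization}\label{sec:cost}
A \emph{sample} is one draw of $\zeta$ or $\xi$. A \emph{value} is one evaluation of $g^m(x;\zeta)$. A \emph{gradient} is one evaluation of $\nabla g^m(x;\zeta)$ or $\nabla f^m(y;\xi)$. Values and gradients are the \emph{oracle calls}.

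In a \emph{contact}, the server sends a message to a client of its choice and receives a reply. A \emph{round} is a set of simultaneous contacts. In our algorithms, a contact sends a few indices and the at most $\ell$ iterates on the chain of $t$. It returns one vector in $\R^d$.

\section{Federated Compositional Gradient Descent Algorithms}
We describe the algorithms with all problem constants scaled to one (see Section~\ref{sec:conv}). For $\omega=(\zeta,\xi)$, write
\[
G^m(x,y;\omega)=\nabla g^m(x;\zeta)^T\nabla f^m(y;\xi),\qquad G^m(x,y)=\E_\omega\, G^m(x,y;\omega).
\]

\textbf{Trackers.} For dyadic $a\le\tau$, a \emph{level-$a$ tracker} of client $m$ estimates $g^m(x_t)$ by $y^a_t$ at the multiples $t$ of $a$. At a root it forms $8\ell$ averages of $g^m(x_t;\zeta)$ over disjoint groups of $(\tau/a)^2$ samples. It returns the average that is the center of the smallest ball containing more than half of them \cite{hsu}. At other times it sets
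\[
y^a_t=y^a_{t^-}+\frac1k\sum_{j=1}^{k}\big[g^m(x_t;\zeta_j)-g^m(x_{t^-};\zeta_j)\big],\qquad k=(\nu/a)^2 .
\]
A \emph{fresh} tracker uses new samples at each time. A \emph{stored} tracker always uses an initial segment of one fixed list. Since $y^a_t$ depends only on the iterates on the chain of $t$, it can be computed on demand and cached.

\textbf{Synchronization.} Suppose $M\le\tau^2$. Whenever $q\mid t$, each client updates a fresh level-$q$ tracker $h^m_t$. With new samples $\omega_j$ it then computes and uploads
\begin{align}\label{eq:u}
u^m_t=u^m_{t^-}+\frac1k\sum_{j=1}^k\big[G^m(x_t,h^m_t;\omega_j)-G^m(x_{t^-},h^m_{t^-};\omega_j)\big],\qquad k=(\nu/q)^2 .
\end{align}
At a root, the terms indexed by $t^-$ are omitted. The average $\bar u_t=\frac1M\sum_m u^m_t$ estimates $U_t=\frac1M\sum_mG^m(x_t,h^m_t)$.

If $M>\tau^2$, we skip synchronization, set $\bar u_t=U_t=0$, and read $\nabla f^m(h^m_t;\xi)$ below as zero. In both cases, it remains to estimate
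\[
D_t=\nabla F(x_t)-U_t\quad\text{if }q\mid t,\qquad D_t=\nabla F(x_t)-\nabla F(x_{t^-})\quad\text{if }q\nmid t .
\]

\textbf{Factorization.} Fix a time $t$, a client $m$, a sample $\omega$ and a tracker $y$. If $q\mid t$, let
\[
B=\nabla g^m(x_t;\zeta),\qquad \phi(y)=\nabla f^m(y_t;\xi)-\nabla f^m(h^m_t;\xi).
\]
If $q\nmid t$, let
\[
B=\begin{pmatrix}\nabla g^m(x_t;\zeta)\\ \frac{1}{\nu\eta}\big[\nabla g^m(x_t;\zeta)-\nabla g^m(x_{t^-};\zeta)\big]\end{pmatrix},\qquad
\phi(y)=\begin{pmatrix}\nabla f^m(y_t;\xi)-\nabla f^m(y_{t^-};\xi)\\ \nu\eta\,\nabla f^m(y_{t^-};\xi)\end{pmatrix}.
\]
In the second case $B^T\phi(y)=G^m(x_t,y_t;\omega)-G^m(x_{t^-},y_{t^-};\omega)$. For the exact values $y^*_s=g^m(x_s)$ and a uniform client $m$, both cases give $\E_{m,\omega}[B^T\phi(y^*)]=D_t$. The matrix $B$ does not involve the tracker.

\textbf{Records.} A \emph{level-$a$ record} is a uniformly random client together with a list of $8\ell(\tau/a)^2$ of its inner samples. The client draws the list when it is first needed. When \emph{probed} at a time with $a\le\bar\nu$, the record draws a new $\omega$ and returns
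\begin{align}\label{eq:Y}
Y=B^T\,\Pi_{9a\theta}[\delta],\qquad \delta=\begin{cases}\phi(y^a)-\phi(y^{2a}),&a<\bar\nu,\\ \phi(y^a),&a=\bar\nu,\end{cases}
\end{align}
where $y^a$ and $y^{2a}$ are the stored trackers on its list.

\textbf{Bands.} A \emph{sketch} is a vector $B^T\gamma$, formed with a uniformly random client, a new $\zeta$ and a standard Gaussian vector $\gamma$. At time $t$ the server collects $2\ell\bar\nu^2$ independent sketches. For dyadic $b\le\bar\nu$, let $V_b$ be the span of the first $2\ell b^2$ of them, and let $V_{1/2}=\{0\}$. Let $R_b$ be the orthogonal projector onto $V_b^\perp$. Then $P_b=R_{b/2}-R_b$ projects onto the \emph{band} $V_b\cap V_{b/2}^\perp$.

\begin{algorithm}[t]
\caption{\textbf{ReFCGD} Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $S$, $\tau$.
\STATE For all dyadic $b\le a\le q$, create a separate pool $(a,b)$ of $N_a=\lceil a^2\sqrt T\rceil$ independent level-$a$ records. Put $n_a=N_a/\sqrt T$.
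\FOR{$t=0$ \textbf{to} $T-1$}
\STATE If $t$ is a root, declare each record \emph{awake} for this epoch, independently with probability $S^{-1/2}$.
\STATE If $q\mid t$, obtain $\bar u_t$ by synchronization.
\STATE Collect the sketches and form the projectors $P_b$.
\FOR{each pool $(a,b)$ with $a\le\bar\nu$ (\textbf{in parallel})}
\STATE Probe each awake record independently with probability $\tau^{-1/2}$.
\STATE Draw $Z\sim N(0,I_d)$ and form the \emph{release} $r_{t,a,b}=P_b\big(\frac1{n_a}\sum_{i\text{ probed}}Y_i+\frac{52\theta}{b}Z\big)$.
\ENDFOR
\STATE Put $\hat D_t=\sum_{b\le a\le\bar\nu}r_{t,a,b}$. Set $w_t=\bar u_t+\hat D_t$ if $q\mid t$, and $w_t=w_{t^-}+\hat D_t$ otherwise.
\STATE Generate $A_t$ and set $x_{t+1}=x_t-\eta A_t^{-1}w_t/\|A_t^{-1}w_t\|$, with $0/0=0$.
\ENDFOR
\STATE \textbf{Output:} a uniformly random point of $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

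Algorithm~\ref{alg} combines these parts. No request at time $t$ depends on a reply at time $t$, so each step takes one round.

The bands are what remove the dimension. Band $b$ has dimension $\tilde O(b^2)$, so it can afford noise of only about $\theta/b$ per coordinate. Higher bands therefore reveal more about their pools. But $B$ has size only about $1/b$ along the directions of band $b$, so overfitting matters less there. The two effects cancel.

\textbf{The streaming variant.} StFCGD, for $M\le\tau^2$, uses no records and no sketches. Each $h^m$ is a fresh tracker of level $1$. If $q\mid t$, we use \eqref{eq:u} and set $w_t=\bar u_t$. Otherwise $w_t-w_{t^-}$ is the average of $G^m(x_t,h^m_t;\omega)-G^m(x_{t^-},h^m_{t^-};\omega)$ over $\nu^2$ independent draws of a uniform client $m$ and a new $\omega$. The update of $x_t$ is unchanged.

\section{Convergence Analysis}\label{sec:conv}
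We first give the assumptions and the lemmas that control the gradient estimator. The proofs are in the Appendix.

\begin{assumption}\label{a1}
For all $m,\zeta,\xi$, the maps $\nabla g^m(\cdot;\zeta)$ and $\nabla f^m(\cdot;\xi)$ are Lipschitz with constants $L_g$ and $L_f$.
\end{assumption}
\begin{assumption}
Everywhere, $\|\nabla g^m(x;\zeta)\|\le C_g$ and $\|\nabla f^m(y;\xi)\|\le C_f$.
\end{assumption}
\begin{assumption}
Stochastic values and gradients are unbiased, and $\E\|g^m(x;\zeta)-g^m(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}
$F(x_0)-\inf F\le\Delta<\infty$.
\end{assumption}
\begin{assumption}\label{a5}
$A_t$ is a symmetric matrix determined by $w_0,\dots,w_t$, and $A_t\succeq\rho I_d$ for some $\rho>0$.
\end{assumption}

These correspond to Assumptions 1--5 of \cite{huang}. Its Assumption 6, on heterogeneity, is not used. Put $s_g=\max\{C_g,L_g,\sigma\}$ and $s_f=\max\{s_gC_f,s_g^2L_f\}$. Replacing $g$ by $g/s_g$ and $f(y)$ by $f(s_gy)/s_f$ only divides $F$ by $s_f$. \emph{We therefore assume $C_f=C_g=L_f=L_g=\sigma=1$.} Then $F$ is $2$-smooth, $\|B\|^2\le2$, and
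\begin{align}\label{eq:G}
\|G^m(x,y;\omega)\|\le1,\qquad\|G^m(x,y;\omega)-G^m(x',y';\omega)\|\le\|x-x'\|+\|y-y'\|.
\end{align}

Let $\mathcal H_t$ consist of the iterates and all trackers $h^m$ up to time $t$. For a \emph{new} level-$a$ record and a new $\omega$, both independent of the run, define
\[
\mu_{t,a}=\E[Y\mid\mathcal H_t],\qquad H=\E[B^TB\mid\mathcal H_t].
\]

\begin{lemma}\label{l:track}
Every tracker satisfies $\|y^a_t-y^a_{t^-}\|\le\nu\eta$. If it is fresh, or if its list is independent of $x_0,\dots,x_t$, then $\Pr\big(\|y^a_t-g^m(x_t)\|>a\theta\big)\le\eta$.
\end{lemma}
\begin{lemma}\label{l:bias}
$\E\big\|\sum_{a\le\bar\nu}\mu_{t,a}-D_t\big\|\le10\theta$.
\end{lemma}
\begin{lemma}\label{l:sketch}
For $b\in\{\frac12,1,2,4,\dots,\bar\nu\}$, we have $\E\big[\|R_bHR_b\|_\op\mid\mathcal H_t\big]\le12/b^2$.
\end{lemma}
The next lemma is the main step. It shows that a pool stays accurate on its band, although the iterates depend on that pool.
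\begin{lemma}\label{l:pool}
For every pool $(a,b)$ and every time $t$ with $a\le\bar\nu$,
\[
\E\Big\|P_b\Big(\frac1{n_a}\sum_{i\ \mathrm{probed}}Y_i-\mu_{t,a}\Big)\Big\|\le451\,\theta .
\]
\end{lemma}

\subsection{Convergence Properties of ReFCGD Algorithm}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{a1}--\ref{a5}, for all $M$, $d$ and $p$, ReFCGD takes $T=S\tau$ rounds and satisfies
\begin{align}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\bigg[\sqrt{\frac{\rho}{\|A_t\|_\op}}\;\|\nabla F(x_t)\|\bigg]\le\frac\Delta S+\frac{C\ell^6}{\tau}.
\end{align}
Summed over all clients, its expected costs are
\begin{align*}
\text{contacts: }&O\big(\ell\sqrt{\bar M}\,S\tau\big),&\text{samples: }&O\big(\ell S\tau^2+\ell^3S^{1/2}\tau^{5/2}\big),\\
\text{gradients: }&O\big(\ell S\tau^2\big),&\text{values: }&O\big(\ell^3S\tau^{5/2}\big).
\end{align*}
All hidden constants are universal.
\end{theorem}

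\begin{remark}
Suppose $\|A_t\|_\op\le\kappa\rho$. The complexity statement of \cite{huang} also needs an upper bound on $A_t$. For $A_t=I_d$ we have $\kappa=1$, and for an Adam-type matrix built from the vectors $\Pi_1[w_t]$ we have $\kappa\le1+1/\rho$. Take $S=\lceil2\sqrt\kappa\Delta/\epsilon\rceil$ and a sufficiently large $\tau=\tilde O(\sqrt\kappa/\epsilon)$. The output is then $\epsilon$-stationary. For fixed problem constants, this costs $\tilde O(\epsilon^{-2})$ rounds,
\[
\tilde O\big(\min\{\sqrt M\epsilon^{-2},\epsilon^{-3}\}\big)\text{ contacts},\qquad\tilde O(\epsilon^{-3})\text{ samples and gradients},
\]
and $\tilde O(\epsilon^{-7/2})$ values.
\end{remark}

\begin{remark}
By symmetry, each client bears a $1/M$ share of every cost in expectation. The realized load can be uneven, since one level-$1$ record holds $\tilde\Theta(\epsilon^{-2})$ samples. Also, $C_g$ and $L_g$ are Frobenius constants, as in \cite{huang}. If only operator-norm bounds are known, they can be larger by a factor $\sqrt{\min\{p,d\}}$.
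\end{remark}

\subsection{Convergence Properties of StFCGD Algorithm}
\begin{theorem}\label{th:stream}
Under Assumptions~\ref{a1}--\ref{a5} and for $M\le\tau^2$, StFCGD satisfies \eqref{eq:rate}. It uses $T$ rounds, $O(\sqrt MS\tau)$ contacts, $O(S\tau^2)$ gradients, and $O(\ell MS\tau^2)$ samples and values. No sample is evaluated at more than two points.
\end{theorem}

\subsection{Lower Bounds}
Here messages may have any length. Clients learn about their functions only through oracle calls. We require the total number of calls to be at most some $Q$ that does not depend on $d$, but $Q$ may be arbitrarily large.

\begin{theorem}\label{th:lower}
Let $M\ge50$ and $\epsilon\le c$. Consider any such randomized algorithm that returns an $\epsilon$-stationary point on every instance with unit constants and $\Delta\le1$. Its worst-case expected numbers of contacts, rounds and oracle calls are, respectively,
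\[
\Omega\big(\min\{\sqrt M\epsilon^{-2},\epsilon^{-3}\}\big),\qquad\Omega(\epsilon^{-2}),\qquad\Omega(\epsilon^{-3}).
\]
\end{theorem}
\begin{remark}
The hard instances have $p=1$ and $f^m(y)=y$, and they satisfy the heterogeneity bounds of \cite{huang} with constants of order one. So composition adds at most logarithmic factors to the communication cost. The theorem does not bound the number of distinct samples when reuse is allowed.
\end{remark}

\section{Conclusions}
We showed that federated composition optimization takes $\tilde\Theta(\min\{\sqrt M\epsilon^{-2},\epsilon^{-3}\})$ contacts and $\tilde\Theta(\epsilon^{-2})$ rounds. One adaptive algorithm attains both, with a dimension-free linear speedup in samples and gradients. The optimal total number of oracle calls lies between $\epsilon^{-3}$ and $\min\{M\epsilon^{-3},\epsilon^{-7/2}\}$, up to logarithms, and we do not determine it. We have not optimized the logarithmic factors or run experiments.

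\appendix
\section{Appendix}
\subsection{Trackers and Bias}
\begin{proof}[Proof of Lemma~\ref{l:track}]
The first claim holds because $g^m(\cdot;\zeta)$ is $1$-Lipschitz. For the second, the error at $t$ is the error at the root plus the errors of the increments on the chain. Under either hypothesis, the samples in each term are independent of the points at which they are evaluated. We condition on those points and bound each term separately.

At the root, Chebyshev's inequality puts each group average within $2a\eta$ of the mean with probability at least $3/4$. Call such an average good. By Hoeffding's inequality, more than half are good except with probability $e^{-\ell}$. In that case the selected ball has radius at most $4a\eta$ and contains a good average. So the error is at most $6a\eta$.

An increment averages $(\nu/a)^2$ independent vectors of norm at most $\nu\eta$. Its error has expected norm at most $a\eta$. By McDiarmid's inequality, this norm exceeds $a\eta+2a\eta\sqrt\ell$ with probability at most $e^{-2\ell}$.

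The total error is thus at most $6a\eta+3(\ell-1)\sqrt\ell\,a\eta\le a\theta$, except with probability $e^{-\ell}+\ell e^{-2\ell}\le2^{1-\ell}=\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
For trackers and for $y^*$ we have $\|\phi\|\le2$. Also, $\|\phi(y)-\phi(y')\|$ is at most three times the largest distance between $y$ and $y'$ at the one or two times involved. Call a level-$a$ tracker value \emph{accurate} if its error is at most $a\theta$. Lemma~\ref{l:track} applies to a new record and to each $h^m$.

Suppose the at most four tracker values in \eqref{eq:Y} are accurate.
\begin{itemize}
\item If $a<\bar\nu$, then $\|\delta\|\le3(a\theta+2a\theta)=9a\theta$.
\item If $a=\bar\nu$ and $q\nmid t$, then $a=\nu$ and $\|\delta\|\le\sqrt2a\eta$.
\item If $a=\bar\nu$ and $q\mid t$, then $a=q$. Here $\|\delta\|\le2a\theta$ when $M\le\tau^2$, and $\|\delta\|\le1=a\eta$ otherwise.
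\end{itemize}
So the projection in \eqref{eq:Y} acts with probability at most $4\eta$. Removing it changes $\mu_{t,a}$ by at most $\sqrt2\cdot4\cdot4\eta\le23\eta$ in expected norm.

Given $\mathcal H_t$ and $m$, the tracker $y^{2a}$ has the same law in new records of levels $a$ and $2a$. Without projections, the sum over $a$ therefore telescopes to $\E[B^T\phi(y^1)\mid\mathcal H_t]$. This differs from $D_t=\E[B^T\phi(y^*)\mid\mathcal H_t]$ by at most $\sqrt2(3\theta+4\cdot2\eta)$ in expected norm. Finally, $\sqrt2(3\theta+8\eta)+23\ell\eta\le10\theta$.
\end{proof}

\subsection{Sketches}
\begin{proof}[Proof of Lemma~\ref{l:sketch}]
Condition on $\mathcal H_t$. Since $\tr H\le2$, the case $b=\frac12$ is clear. Let $E_n$ project onto the orthogonal complement of the first $n$ sketches. Put $H_n=E_nHE_n$ and $m_s(n)=\E\tr H_n^s$ for integers $s\ge1$.

Let $z$ be the image of sketch $n+1$ under $E_n$, and let $e=z/\|z\|$, with $e=0$ if $z=0$. Then $H_{n+1}=(I-ee^T)H_n(I-ee^T)$. Take an orthonormal eigenbasis $(v_i)$ of $H_{n+1}$ on $e^\perp$. By Jensen's inequality,
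\[
\tr H_{n+1}^s=\sum_i(v_i^TH_nv_i)^s\le\sum_iv_i^TH_n^sv_i=\tr H_n^s-e^TH_n^se .
\]
In particular, $m_s(n)$ is nonincreasing in $n$.

Given the earlier sketches and the new matrix $B$, we have $z\sim N(0,\Sigma)$ with $\Sigma=E_nB^TBE_n$ and $\tr\Sigma\le2$. For $A=H_n^s$,
\[
\E\big[z^TAz\,\|z\|^2\big]=\tr(A\Sigma)\tr\Sigma+2\tr(A\Sigma^2)\le6\tr(A\Sigma).
\]
Cauchy--Schwarz gives $\tr(A\Sigma)^2\le\E[e^TAe]\;\E[z^TAz\|z\|^2]$, so $\E[e^TAe]\ge\tr(A\Sigma)/6$. The mean of $\Sigma$ over $B$ is $H_n$. Hence
\[
m_{s+1}(n)\le6\big(m_s(n)-m_s(n+1)\big).
\]
Summing over $(s-1)b^2\le n<sb^2$ gives $m_{s+1}(sb^2)\le(6/b^2)\,m_s((s-1)b^2)$. By induction, $m_{s+1}(sb^2)\le2(6/b^2)^s$. For $s=2\ell$ we have $b^2\le2^s$, and so
\[
\E\|H_{sb^2}\|_\op\le m_{s+1}(sb^2)^{1/(s+1)}\le\frac6{b^2}\Big(\frac{b^2}{3}\Big)^{1/(s+1)}\le\frac{12}{b^2}.\qedhere
\]
\end{proof}

\subsection{Reuse of Stored Data}
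Write $\chi^2(\PP\|\QQ)=\E_\QQ(d\PP/d\QQ-1)^2$. We use four standard facts.
\begin{itemize}
\item[(F1)] For Gaussians on one subspace with covariance $\varsigma^2I$ and means at distance $r$, $1+\chi^2=e^{r^2/\varsigma^2}$.
\item[(F2)] $\chi^2\big((1-\pi)\QQ+\pi\PP\,\big\|\,\QQ\big)=\pi^2\chi^2(\PP\|\QQ)$.
\item[(F3)] If the conditional laws of step $j$ of two processes have $\chi^2\le\delta_j$ for every common history, then the joint laws have $1+\chi^2\le\prod_j(1+\delta_j)$.
\item[(F4)] $|\E_\PP X-\E_\QQ X|^2\le\chi^2(\PP\|\QQ)\,\E_\QQ X^2$.
\end{itemize}
The first two are direct computations. The third is the tower rule for the squared likelihood ratio, and the fourth is Cauchy--Schwarz.

Fix a time $t$ and a record $i$ in pool $(a,b)$. Draw all randomness in advance, including a sample $\omega$ for every record at every time. Let $\Xi$ be all of this randomness except the noise vectors $Z$ and the wake and probe coins of record $i$. Let $\mathcal R$ be the releases of all pools before time $t$.

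By Assumption~\ref{a5}, $(\Xi,\mathcal R)$ determines $\mathcal H_t$, the projectors at time $t$, and the reply that each record would give at time $t$. We compare three laws of $(\Xi,\mathcal R)$:
\begin{itemize}
\item $\PP$, the law under the algorithm;
\item $\PP'$, the law conditioned on record $i$ being awake in the epoch containing $t$;
\item $\QQ$, the law when record $i$ is never woken.
\end{itemize}

\begin{lemma}\label{l:chi}
Both $\chi^2(\PP\|\QQ)$ and $\chi^2(\PP'\|\QQ)$ are at most $(b/a)^2$.
\end{lemma}
\begin{proof}
The law of $\Xi$ is the same in all three cases, so we condition on it. Given the earlier releases, each release is Gaussian on its band, and the coins of record $i$ matter only for pool $(a,b)$. Probing $i$ shifts the mean by at most $\|Y_i\|/n_a\le9\sqrt2\,\theta/a\le13\theta/a$. The standard deviation is $52\theta/b$. Their ratio is at most $\lambda:=b/(4a)\le1/4$.

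We repeatedly use $e^x-1\le2x$ on $[0,1]$. Consider an epoch in which $i$ is awake. By (F1) and (F2), each release of the pool has conditional divergence at most $2\lambda^2/\tau$ from its law under $\QQ$. There are at most $\tau$ such releases. By (F3), the whole epoch has $1+\chi^2\le e^{2\lambda^2}$, and so $\chi^2\le4\lambda^2$.

The wake coin is independent of earlier epochs. By (F2) again, an epoch whose wake coin is not conditioned on has $\chi^2\le4\lambda^2/S$. Now apply (F3) over the at most $S$ epochs, of which at most one is conditioned. For both $\PP$ and $\PP'$ we get $1+\chi^2\le e^{6\lambda^2}\le1+12\lambda^2\le1+(b/a)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pool}]
Write $N=N_a$, $n=n_a\ge a^2$, $\mu=\mu_{t,a}$ and $\beta=9\sqrt2a\theta$. Then $\|Y_i\|\le\beta$ and $\|\mu\|\le\beta$. Let $I_i$ indicate that record $i$ is probed at time $t$, so $\E I_i=n/N$. Put
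\[
X_i=\frac{I_iY_i}n-\frac\mu N,\qquad W=P_b\sum_{i=1}^NX_i,\qquad v=\Pi_1\Big[\frac W\theta\Big],\qquad v_i=\Pi_1\Big[\frac{W-I_iP_bY_i/n}\theta\Big].
\]
We must bound $\E\|W\|$. The vectors $v$ and $v_i$ lie in the range of $P_b$. Moreover $\|W\|\le\theta+\langle v,W\rangle$, $\|v-v_i\|\le I_i\beta/(n\theta)$ and $\|X_i\|\le2\beta/n$. Therefore
\begin{align}\label{eq:W}
\E\|W\|\le\theta+\frac{2\beta^2}{n\theta}+\sum_i\E\langle v_i,X_i\rangle\le325\,\theta+\sum_i\E\langle v_i,X_i\rangle .
\end{align}

Fix $i$. The vectors $v_i$, $Y_i$ and $\mu$ are functions of $(\Xi,\mathcal R)$. The probe coin of $i$ at time $t$ is independent of $(\Xi,\mathcal R)$ and of the wake coin. Hence
\begin{align}\label{eq:PP}
\E\langle v_i,X_i\rangle=\frac1N\Big(\E_{\PP'}\langle v_i,Y_i\rangle-\E_\PP\langle v_i,\mu\rangle\Big).
\end{align}
Under $\QQ$, record $i$ and its sample $\omega$ at time $t$ are independent of $(\mathcal H_t,P_b,v_i)$. So the record is new in the sense used to define $\mu$ and $H$, and
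\[
\E_\QQ\langle v_i,Y_i\rangle=\E_\QQ\langle v_i,\mu\rangle .
\]
Lemma~\ref{l:sketch} holds under $\QQ$ as well, because its proof conditions on $\mathcal H_t$. Since $v_i\in V_{b/2}^\perp$ and $\|v_i\|\le1$, Jensen's inequality and \eqref{eq:Y} give
\[
\E_\QQ\langle v_i,\mu\rangle^2\le\E_\QQ\langle v_i,Y_i\rangle^2\le(9a\theta)^2\,\E_\QQ[v_i^THv_i]\le(9a\theta)^2\frac{48}{b^2}\le\Big(\frac{63a\theta}b\Big)^2 .
\]
By (F4) and Lemma~\ref{l:chi}, each expectation on the right of \eqref{eq:PP} is within $\frac ba\cdot\frac{63a\theta}b=63\theta$ of the common value under $\QQ$. Thus $\E\langle v_i,X_i\rangle\le126\theta/N$, and \eqref{eq:W} gives the claim.
\end{proof}

\subsection{Proofs of the Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Estimation error.} Let $W_{a,b}$ be the vector in Lemma~\ref{l:pool}. Since $\sum_{b\le a}P_b=I-R_a$,
\[
\hat D_t-D_t=\sum_{b\le a\le\bar\nu}\Big(W_{a,b}+\frac{52\theta}bP_bZ_{a,b}\Big)-\sum_{a\le\bar\nu}R_a\mu_{t,a}+\Big(\sum_{a\le\bar\nu}\mu_{t,a}-D_t\Big).
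\]
The rank of $P_b$ is at most $2\ell b^2$, so each noise term has expected norm at most $52\theta\sqrt{2\ell}$. By \eqref{eq:Y}, $\langle v,\mu_{t,a}\rangle\le9a\theta\sqrt{v^THv}$ for every $v$. Hence Lemma~\ref{l:sketch} gives $\E\|R_a\mu_{t,a}\|\le9\sqrt{12}\,\theta$. With Lemmas~\ref{l:bias} and~\ref{l:pool}, we obtain $\E\|\hat D_t-D_t\|\le C\ell^{5/2}\theta$.

Now let $M\le\tau^2$ and $q\mid t$. The error $\bar u_t-U_t$ is a sum of at most $\ell$ terms, one for each time on the chain. Given the iterates and trackers up to that time, such a term is the centered average of $M(\nu/q)^2$ independent vectors. By \eqref{eq:G} and Lemma~\ref{l:track}, these vectors have norm at most $2\nu\eta$. So each term has expected norm at most $2q\eta/\sqrt M\le4\eta$, and
\begin{align}\label{eq:base}
\E\|\bar u_t-U_t\|\le4\ell\eta .
\end{align}
For $M>\tau^2$ the left side is zero.

For any $t$, follow its chain to the first multiple of $q$. This writes $e_t=w_t-\nabla F(x_t)$ as one error of the form \eqref{eq:base} plus at most $\ell$ errors $\hat D_s-D_s$. Therefore $\E\|e_t\|\le C\ell^6\eta$.

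\emph{Descent.} Let $d_t=A_t^{-1}w_t/\|A_t^{-1}w_t\|$ and $c_t=\sqrt{\rho/\|A_t\|_\op}\le1$. The number $\langle w_t,A_t^{-1}w_t\rangle$ is at least $\rho\|A_t^{-1}w_t\|^2$ and at least $\|w_t\|^2/\|A_t\|_\op$. Taking the geometric mean gives $\langle w_t,d_t\rangle\ge c_t\|w_t\|$. Since $F$ is $2$-smooth,
\[
F(x_{t+1})\le F(x_t)-\eta\langle\nabla F(x_t),d_t\rangle+\eta^2\le F(x_t)-\eta c_t\|\nabla F(x_t)\|+2\eta\|e_t\|+\eta^2 .
\]
Sum over $t$, take expectations and divide by $\eta T=S$. This proves \eqref{eq:rate}.

\emph{Costs.} We have $n_a\le2a^2$. So time $t$ has $O(\ell\bar\nu^2)$ sketches and probes in expectation. Each takes one contact, and $O(1)$ new samples and gradients. Also,
\begin{align}\label{eq:count}
\sum_{t<T}\bar\nu(t)^2\le\sum_{\text{dyadic }a\le q}\frac Ta\,a^2\le2Tq .
\end{align}
Their total number is thus $O(\ell Tq)=O(\ell\sqrt{\bar M}S\tau)$, which is $O(\ell S\tau^2)$.

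An epoch has $\tau/(2\nu)$ times with a given $\nu<\tau$, and $\sum_{\nu<\tau}\frac\tau{2\nu}(\nu/a)^2\le(\tau/a)^2$. So a level-$a$ tracker computes $O(\ell\tau^2/a^2)$ values per epoch, and \eqref{eq:u} takes $O(\tau^2/q^2)$ gradients per client and epoch. Synchronization occurs only if $M\le q^2$. It therefore takes $O(\ell S\tau^2)$ samples and oracle calls, and $MT/q\le Tq$ contacts.

There are at most $\ell^2$ pools. Each stores $8\ell N_a(\tau/a)^2=O(\ell\tau^2\sqrt T)$ samples. In each epoch it has $N_a/\sqrt S\le2a^2\sqrt\tau$ awake records in expectation, and their trackers compute $O(\ell\tau^{5/2})$ values. Adding these counts gives the stated costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stream}]
Draw the samples of all trackers in advance. Then $h^m_t$ and $U_t$ are defined for all $t$, whether or not they are computed. Inequality \eqref{eq:base} holds as before. If $q\nmid t$, then $w_t-w_{t^-}$ averages $\nu^2$ conditionally independent vectors with mean $U_t-U_{t^-}$ and norm at most $2\nu\eta$. Its expected error is at most $2\eta$. Thus $\E\|w_t-U_t\|\le6\ell\eta$.

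By \eqref{eq:G} and Lemma~\ref{l:track} with $a=1$, $\E\|U_t-\nabla F(x_t)\|\le\theta+2\eta$. The descent argument above now gives \eqref{eq:rate}. The costs follow from \eqref{eq:count} and the per-epoch counts above, with $M$ trackers of level $1$.
\end{proof}

\subsection{Proof of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
The notation in this proof is independent of the algorithms above.

\emph{Step 1: construction.} Take $K\ge50$ \emph{types}, and write $x=(x_1,\dots,x_J)$ with blocks $x_j\in\R^k$. The starting point is the origin. For $j\le J$ and $m\le K$, draw independent \emph{secrets} $s^m_j$ uniformly from $\{\pm k^{-1/2}\}^k$. Put $v_j=K^{-1/2}\sum_ms^m_j$.

Let $\mathcal E$ be the event that $|\langle s^m_j,s^{m'}_j\rangle|\le1/(5K)$ for all $j$ and all $m\ne m'$. Its probability tends to one as $k\to\infty$. On $\mathcal E$,
\begin{align}\label{eq:E}
0.8\le\|v_j\|^2\le1.2,\qquad\Big\|K^{-1/2}\sum_{m\in A}s^m_j\Big\|\le0.16\quad\text{whenever }|A|\le K/50 .
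\end{align}
Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put $\psi_0=1$ and
\begin{gather*}
\beta_j=\sqrt{1+\|x_j\|^2},\qquad z_j=x_j/\beta_j,\qquad c_j=\langle v_j,z_j\rangle,\qquad\psi_j=\Psi(c_j),\\
\pi_i=\prod_{l>i}(1-\psi_l),\qquad e^m_j=\langle s^m_j-K^{-1/2}v_j,\,z_j\rangle,\qquad\Phi^m=\sum_{i=0}^{J-1}\psi_i\pi_ie^m_{i+1},\\
\Lambda=\frac14\sum_{j=1}^J\beta_j,\qquad\Gamma^m=-\sum_{j=1}^J\psi_{j-1}(2+c_j)-\sqrt K\,\Phi^m .
\end{gather*}
Since $\sum_me^m_j=0$,
\[
\bar F:=\Lambda+\frac1K\sum_m\Gamma^m=\Lambda-\sum_j\psi_{j-1}(2+c_j).
\]
Steps 2--4 assume $\mathcal E$. Then $\bar F(0)-\inf\bar F\le4J$.

\emph{Step 2: regularity.} For $i<l$, let $\pi_{il}=\prod_{n>i,\,n\ne l}(1-\psi_n)$. Consider independent trials with success probabilities $\psi_i$. Partitioning by the last success, and by the last two successes, gives
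\begin{align}\label{eq:last}
\sum_i\psi_i\pi_i\le1,\qquad\sum_{i<l}\psi_i\psi_l\pi_{il}\le1 .
\end{align}
Drop the index $m$ and view $\Phi$ as a multilinear polynomial in the $\psi_i$ and $e_j$, where $|e_j|\le2$. Its derivative in $\psi_i$ is $\pi_i$ times the difference between $e_{i+1}$ and a convex combination of $e_1,\dots,e_i$, with $e_{J+1}=0$. So for $i<l$,
\begin{gather*}
|\partial_{\psi_i}\Phi|\le4\pi_i,\qquad|\partial_{\psi_i}\partial_{\psi_l}\Phi|\le4\pi_{il},\\
\partial_{e_{i+1}}\Phi=\psi_i\pi_i,\qquad\partial_{\psi_i}\partial_{e_{i+1}}\Phi=\pi_i,\qquad\partial_{\psi_l}\partial_{e_{i+1}}\Phi=-\psi_i\pi_{il},
\end{gather*}
and the other second derivatives vanish.

Let primes denote derivatives along a unit vector $u=(u_j)$. A nonnegative function with bounded second derivative satisfies $\Psi'^2\le C\Psi$. Hence $|\psi_i'|\le C\sqrt{\psi_i}\|u_i\|$, $|e_i'|\le C\|u_i\|$ and $|\psi_i''|+|e_i''|\le C\|u_i\|^2$. The chain rule gives
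\begin{align*}
|\Phi'|&\le C\sum_i\pi_i\sqrt{\psi_i}\,(\|u_i\|+\|u_{i+1}\|),\\
|\Phi''|&\le C+C\sum_{i<l}\pi_{il}\sqrt{\psi_i\psi_l}\,(\|u_i\|+\|u_{i+1}\|)\|u_l\|,
\end{align*}
where $u_0=u_{J+1}=0$. By Cauchy--Schwarz and \eqref{eq:last}, both are bounded by universal constants.

Every other summand of $\Lambda$ and $\Gamma^m$ involves at most two adjacent blocks and has bounded first and second derivatives. So for $0\le\gamma\le2$, the function $\Lambda+\gamma\Gamma^m$ is $C_0\sqrt K$-smooth and has gradient norm at most $C_0(\sqrt J+\sqrt K)$, where $C_0$ is universal. Also $|\Gamma^m|\le4J+2\sqrt K$.

\emph{Step 3: if $c_J<\frac12$, then $\|\nabla\bar F\|\ge\frac1{11}$.} Let $j$ be the first index with $c_j<\frac12$. Then $\psi_{j-1}=1$. Dropping the index $j$, block $j$ of the gradient is $\mathsf g=\frac14z-\frac\alpha\beta(v-cz)$ for some $\alpha\ge1$. Since $\|z\|^2=1-\beta^{-2}$,
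\[
-\langle\mathsf g,v\rangle=\frac\alpha\beta\big(\|v\|^2-c^2\big)-\frac c4,\qquad\langle\mathsf g,z\rangle=\frac{1-\beta^{-2}}4-\frac{\alpha c}{\beta^3}.
\]
If $c\le0$ and $\beta\le2$, the first expression is at least $\|v\|^2/\beta^3\ge0.1$. If $c>0$ and $\alpha/\beta\ge\frac12$, it is at least $0.275-0.125$. In the remaining cases, $\beta>2$ and $\alpha c/\beta^3\le\frac1{16}$, so the second expression is at least $\frac18$. The claim follows because $\|v\|\le1.1$ and $\|z\|\le1$.

\emph{Step 4: instances.} Let $c_0$ be a small universal constant. We take $50\le K\le c_0\epsilon^{-2}$ and $J=\lfloor c_0\epsilon^{-2}K^{-1/2}\rfloor\ge2$. Let $p=1$ and $f^m(y)=y$.

For contacts take $K=\min\{M,\lfloor c_0\epsilon^{-2}\rfloor\}$, and for rounds take $K=50$. In both cases, give the deterministic inner function $\Lambda+\gamma\Gamma^m$ to $\lfloor M/K\rfloor$ clients for each type $m$, where $\gamma=M/(K\lfloor M/K\rfloor)\le2$. Give $\Lambda$ to the remaining clients. For oracle calls take $K=\lfloor c_0\epsilon^{-2}\rfloor$, and give every client $\Lambda+\Gamma^\zeta$ with $\zeta$ a uniform type. The objective is $\bar F$ in all three cases.

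Now rescale each inner function $\varphi$ to $\lambda\varepsilon\,\varphi(x/\lambda)$, where $\varepsilon=44\epsilon$ and $\lambda=C_0\varepsilon\sqrt K$. It becomes $1$-smooth. By Step 2, for small $c_0$, the gradient norms, the differences between inner functions, the variance and the initial gap are all at most $1$. By Step 3, $\|\nabla F(x)\|\ge4\epsilon$ whenever $c_J<\frac12$ at $x/\lambda$.

\emph{Step 5: at most one block per phase.} We may assume that clients compute only while being contacted, since earlier work can be postponed. Divide the run into \emph{phases}. In the three cases, a phase is $\lfloor K/50\rfloor$ consecutive contacts, one round, or $\lfloor K/50\rfloor$ consecutive oracle calls. Fix the randomness of the algorithm and of its samples.

Define an \emph{ideal run} of at most $J-1$ phases, in which calls in phase $j$ are answered as if $\psi_i\equiv0$ for all $i\ge j$. Such an answer is correct whenever $c_i<\frac14$ for all $i\ge j$ at the query point. Under this substitution, the two terms of $\Gamma^m$ that contain $v_j$ add up to
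\[
-\psi_{j-1}\big(2+\sqrt K\langle s^m_j,z_j\rangle\big).
\]
So an ideal answer of type $m$ depends only on $s^m_j$ and on the secrets of earlier blocks.

Consequently, a query point in phase $j$ is determined by the secrets of earlier blocks and by $(s^m_j)_{m\in A}$, for a set $A$ of at most $K/50$ types. For rounds, $A$ is the type of the querying client. In the other two cases, $A$ consists of the types used so far in the phase, revealed one at a time. Given this information, the remaining secrets are still independent and uniform. By Hoeffding's inequality, their contribution to a given $c_i$ with $i\ge j$ exceeds $0.05$ with probability at most $e^{-k/800}$. On $\mathcal E$, the types in $A$ contribute at most $0.16$ by \eqref{eq:E}. The same argument bounds $c_J$ at an output produced within $J-1$ phases.

Take a union bound over clients, phases, the at most $Q$ calls and the blocks, and choose $k$ large. With probability at least $0.9$, the event $\mathcal E$ holds, the real and ideal runs agree, and any output produced within $J-1$ phases has $c_J<\frac14$.

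Averaging gives fixed secrets in $\mathcal E$ for which, with probability at least $0.9$, the algorithm either exceeds $J-1$ phases or outputs a point with $\|\nabla F\|\ge4\epsilon$. By Markov's inequality, the latter has probability at most $\frac14$. So the algorithm exceeds $J-1$ phases with probability at least $0.65$. This forces $\Omega(JK)=\Omega(\sqrt K\epsilon^{-2})$ expected contacts or oracle calls, or $\Omega(J)$ expected rounds. The three choices of $K$ give the theorem.
\end{proof}

\end{document}
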